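# Bound Entropy and the Limits of Reversible Finite-State Information Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Processing Second Law prices the rewriting of a tape by the change in its entropy rate. An information ratchet has a finite transient cost only if it is reversible, meaning that it meets this price exactly in the long run. Which entropy changes can a finite-state ratchet make reversibly? We answer this, up to the endpoints of an interval, for every stationary ergodic input and for one-way ratchets that start uncorrelated with the tape and write in its alphabet. Part of a tape's entropy rate, its *bound entropy*, resides in the way words depend on their two-sided context. No reversible ratchet lowers it. If no word is forbidden and no two words of equal length depend on context in the same way, every reversible ratchet exchanges zero work. This is the case for almost every hidden Markov model with two or more states. On all other inputs, reversible ratchets reach every entropy rate strictly between the bound entropy and the alphabet's maximum. Bound entropy is conserved when the output has a hidden Markov model with positive entries. For inputs whose model has positive rational entries, it is also a sharp threshold for memory: erasure with dissipation $\delta$ per symbol takes bounded memory above it and memory of order $\ln(1/\delta)$ below it. We find the leading coefficient for an open class of two-state models.

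---

***Introduction.*** Reversible processes calibrate thermodynamics. They turn the Second Law into an equation and so fix the value of entropy in terms of heat. For a tape of symbols, the device expected to play this role is the *information ratchet*, a finite-state machine that rewrites one cell after another in contact with a heat bath [1]. It can extract work by randomizing the tape or spend work to erase it. The Information Processing Second Law (IPSL) bounds the work per symbol by the change in the tape's entropy rate [2]. In this accounting all of the tape's entropy is alike.

Boyd, Mandal, Riechers, and Crutchfield asked what cost remains once that rate is subtracted [3]. They found a transient cost that depends on the ratchet's implementation, and showed that retrodictive states minimize it in pattern generation. Their analysis presumes that the asymptotic bound is met. When it is not, the remainder grows linearly in time.

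Later work traced this growth to the locality of the ratchet's action. Efficient extractors must be predictive and efficient generators retrodictive [4]; see also [5, 6]. In both tasks one of the two tapes is independent and identically distributed (IID). More generally, a local operation is lossless when it can be undone locally [7]. That is a test for a given ratchet, and it does not say what the ratchets that pass can do to a given tape. It is also known that the IPSL can be approached as memory grows [8], and that imposing detailed balance causes losses of its own [9].

This leaves the typical case open. A hidden Markov process usually has infinitely many predictive states [10, 11], and then no finite ratchet consumes all of it without loss. A finite ratchet might still consume part of it, or convert it into another structured pattern.

This Letter determines when that is possible. We introduce a second entropy rate that no reversible ratchet can decrease, and use it to find the range of reversible work for every ergodic input (Theorem 1). For almost every hidden Markov input the range collapses to zero (Theorem 2). We then allow a small dissipation and find how much memory it takes to cross the new bound (Theorems 3 and 4). Proofs are in the Supplementary Materials.

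***Reversible Ratchets.*** The input $Y$ is a stationary ergodic process with word probabilities $P$ on an alphabet of $k\ge2$ letters. We write $Y_{i:j}=Y_i\cdots Y_{j-1}$. A *ratchet* has a finite state set $\mathcal X$ and a stochastic rule $M(x',y'|x,y)$ that takes $(X_t,Y_t)$ to $(X_{t+1},Y'_t)$. Its output $Y'$ uses the same alphabet, and its initial state is independent of the input.

Time averages converge to a stationary *steady state* (Sec. S1), to which all quantities below refer. Primes mark properties of the output, and $h_\mu$ is the entropy rate. The ratchet's *memory* is its state entropy $\mathrm H[X]$. Entropies are in nats and energies are in units of $k_\mathrm{B}T$.

The ratchet repeats one control protocol. This acts only on its own state and the current cell, whose configurations have equal energy between steps. Landauer's principle for that pair bounds the mean work extracted per symbol by

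$$W=\mathrm H[X_1,Y'_0]-\mathrm H[X_0,Y_0],\tag{1}$$

and quasistatic control attains this value [4]. The ratchet's least dissipation per symbol is therefore

$$\delta=h'_\mu-h_\mu-W\ \ge\ 0 .\tag{2}$$

The transient cost of Ref. [3] is the large-$N$ limit of $\langle Q_{0\to N}\rangle+N(h'_\mu-h_\mu)$, where $Q_{0\to N}$ is the heat released in $N$ steps. This expression is at least $N\delta-o(N)$, so it stays finite only if $\delta=0$. We call such a ratchet *reversible*. No restriction is placed on $M$, so our impossibility results also cover more constrained devices.

***Bound Entropy.*** Call a word *allowed* if it has positive probability. Two allowed words $u,v$ of equal length are *interchangeable*, written $u\sim v$, if

$$\frac{P(auc)}{P(u)}=\frac{P(avc)}{P(v)}\qquad\text{for all finite words }a,c.\tag{3}$$

That is, nothing on either side changes the odds of $u$ against $v$. This is a probabilistic form of the syntactic congruence of automata theory, and a two-sided relative of causal equivalence.

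Let $G_n$ be the class of $Y_{0:n}$. By Eq. (3), replacing part of an allowed word by an interchangeable part preserves the word's class. So $\mathrm H[G_n]$ is subadditive, and the *bound entropy*

$$b_\mu=\lim_{n\to\infty}\frac{\mathrm H[G_n]}{n}\ \in\ [0,h_\mu]\tag{4}$$

exists. The construction parallels the Garsia and random-walk entropies, which count products of group elements instead of the words that spell them [12].

Finally, call a tape *rigid* if every word is allowed and no two distinct words are interchangeable. A rigid tape has $b_\mu=h_\mu$. The Letter's main result is the following.

**Theorem 1.** *Let the input be stationary and ergodic.*

*(a) Every reversible ratchet satisfies*

$$b'_\mu\ \ge\ b_\mu,\qquad\text{and hence}\qquad b_\mu-h_\mu\ \le\ W\ \le\ \ln k-h_\mu .\tag{5}$$

*(b) If the input is rigid, every reversible ratchet has $h'_\mu=h_\mu$ and $W=0$.*

*(c) If the input is not rigid, then $b_\mu<\ln k$, and every $W$ strictly between the bounds in Eq. (5) is attained by a reversible ratchet. Moreover, every stationary ergodic process on the same alphabet with entropy rate in $(b_\mu,\ln k)$ is a limit of outputs of reversible ratchets, both in word probabilities and in entropy rate.*

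Thus at most the part $h_\mu-b_\mu$ of a tape's entropy can be erased at Landauer's price. The rest is a residual entropy, and it is the same for ratchets of every finite size.

The mechanism is as follows. A reversible ratchet, viewed backward, is again a ratchet, now driven by the output. Suppose it sends two input words to the same output word between the same internal states. The backward ratchet must choose between them without seeing the surrounding tape. Their odds must then agree in every context compatible with those states. The main step is to show that a finite state cannot go on restricting the context: after a finite stretch of input, it is compatible with almost every earlier past. Probability ratios of words play a related role in Krieger's invariants for codings of Markov shifts [13].

Parts (b) and (c) give an all-or-nothing law for engines. On a rigid tape a reversible ratchet cannot merge inputs. Since every input word occurs, it has no spare output words in which to write new randomness. A single forbidden word or interchangeable pair frees enough of them to extract nearly all of $\ln k-h_\mu$. This holds even for inputs with infinitely many predictive states. There is no conflict with Ref. [4], where the output must be exactly IID. Here the bound structure survives in the output.

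***Hidden Markov Tapes.*** A $d$-state hidden Markov model (HMM) consists of nonnegative $d\times d$ matrices $A_y$ whose sum is stochastic, and a stationary row vector $\nu$. It assigns $P(u)=\nu A_u\mathbf 1$, where $A_u$ is the product along $u$. We call it *positive* if all entries of all $A_y$ are positive.

A finite unifilar or counifilar HMM has $b_\mu=0$. Each nonzero entry of $A_u$ is then a product of $|u|$ numbers from a fixed finite set, so there are only polynomially many classes of each length. These are the processes with finite predictive or retrodictive generators, which explains why bound entropy does not appear in their analysis. They are, however, exceptional.

**Theorem 2.** *For all $d\ge2$ and $k\ge2$, Lebesgue-almost every $d$-state HMM generates a rigid tape. On such a tape, every ratchet with $W\ne0$ or $h'_\mu\ne h_\mu$ has $\delta>0$.*

Explicit examples are easy to give. An observer's *belief* is its distribution over hidden states, and the letter $y$ updates it by $f_y(\beta)=\beta A_y/(\beta A_y\mathbf 1)$. Call a positive two-state HMM *separated* if:

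- its matrices are invertible;
- its two states have different next-letter distributions;
- the maps $f_y$ send some compact interval $J\subset(0,1)$ of beliefs to pairwise disjoint subintervals of $J$.

Separated models are rigid, and they include an open set of parameters (Sec. S5).

For instance, take a bit that flips with probability $0<p<1/2$ at each step. Recorded perfectly, it has $b_\mu=0$, and a two-state ratchet extracts all of its free energy reversibly. Recorded with independent errors of probability $0<e<p$, it is separated, with $J=[p,1-p]$. No finite ratchet can then reversibly extract any work from it or lower its entropy rate.

***Structural Cost of Changing Bound Entropy.*** A large ratchet can have a very small $\delta$, so one should ask whether $b_\mu$ matters away from exact reversibility. It does: it marks where the required memory begins to diverge.

**Theorem 3.** *(a) Let the input have a positive HMM. There are positive numbers $K,\delta_1,\delta_2,\dots$, depending only on that model, such that every ratchet with $\delta\le\delta_n$ obeys*

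$$nb_\mu-\mathrm H[G'_n]\le K(1+\mathrm H[X]),\qquad n(b_\mu-h'_\mu)\le K(1+\mathrm H[X]).\tag{6}$$

*(b) If instead the output has a positive HMM, the first inequality holds with input and output exchanged, and with constants depending only on the output model.*

*(c) In either case, if the model's entries are rational, one can take $\delta_n=e^{-Kn}$.*

Setting $\delta=0$ and letting $n\to\infty$ in (b) complements Theorem 1(a). Any reversible ratchet whose output has a positive HMM obeys the conservation law

$$b'_\mu=b_\mu .\tag{7}$$

Likewise, converting one fixed positive rational HMM into another as $\delta\to0$ requires memory at least a positive constant times $(|b'_\mu-b_\mu|-o(1))\ln(1/\delta)$.

Now let $\mathrm H_{\min}(r,\delta)$ be the infimum of $\mathrm H[X]$ over ratchets with $h'_\mu\le r$ and dissipation at most $\delta$. For a positive rational HMM input, as $\delta\to0$,

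$$\mathrm H_{\min}(r,\delta)=\begin{cases}O(1), & r>b_\mu,\\[2pt] \Theta\big(\ln(1/\delta)\big), & 0\le r<b_\mu .\end{cases}\tag{8}$$

For separated models the coefficient is exact. Let $\eta_t$ be the belief given $Y_{<t}$, and let $\gamma=-\mathbb E\ln|f'_{Y_0}(\eta_0)|>0$ be the rate at which an observer forgets its prior.

**Theorem 4.** *For a separated input and $0\le r<h_\mu$, as $\delta\to0$,*

$$\mathrm H_{\min}(r,\delta)=\big(h_\mu-r+o(1)\big)\,\frac{\ln(1/\delta)}{2\gamma}.\tag{9}$$

This is a throughput multiplied by a waiting time. A symbol affects the belief $j$ steps later by about $e^{-\gamma j}$, and discarding it dissipates about the square of that. Entropy removed from the tape must therefore wait in memory for $\ln(1/\delta)/2\gamma$ steps before it is released.

At $r=0$ the task is prediction. There, Eq. (9) agrees with the scaling of predictive memory with the dimension $h_\mu/\gamma$ of the belief distribution [11, 14], and with recent logarithmic bounds for two-state models [15]. For $r>0$ the ratchet need not predict, since it may leave information on the tape in any encoding. Equation (9) shows that, to leading order, no encoding does better than erasing completely for a fraction of the time.

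In summary, the entropy rate sets the price of a transduction, while the bound entropy and rigidity decide which entropy changes a finite ratchet can make at that price. Three questions remain. We have not decided when the endpoints of Eq. (5) are attained. We have not classified exact conversions between two given patterns. And Theorem 1(b) gives no rate at which an engine's number of states must grow on a rigid tape as $\delta\to0$.

---

# Supplementary Materials

We use the chain rule, data processing, and the inequalities of Fano and Pinsker as in Ref. [16].

## S1. Steady States and Their Reversal

Convergence of time averages is known for finite-state channels [17]. We need it in the following form. Put $M_y(x,x')=\sum_{y'}M(x',y'|x,y)$, and let $\pi^0$ be the initial distribution. The operator that sends a row-vector function $\phi$ of the past to $\phi(Y_{<-1})M_{Y_{-1}}$ is a contraction of the reflexive space $L^2(P;\ell^1(\mathcal X))$. By the mean ergodic theorem [18],

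$$\pi(Y_{<0})=\lim_{N\to\infty}\frac1N\sum_{j=1}^N\pi^0M_{Y_{-j}}\cdots M_{Y_{-1}}\tag{S1}$$

exists in $L^2$ and is a fixed point.

Write $Z_t=(X_t,Y_t,X_{t+1},Y'_t)$. Given the whole input, let these steps form the Markov chain with rule $M$ and state marginals $\pi(Y_{<t})$. This stationary process is the limit of time averages, and is the steady state. For a path $z$ that begins at $X_0$ and has input word $u$,

$$\Pr(Z_{0:n}=z\,|\,Z_{<0})=P(u|Y_{<0})\,M(z),\tag{S2}$$

where $M(z)$ is the product of the transition probabilities along $z$.

Let $R(x,y|x',y')$ be the conditional law of $(X_0,Y_0)$ given $(X_1,Y'_0)$, chosen arbitrarily on null pairs. By Eq. (S2), $Z$ has entropy rate $h_\mu+\mathrm H[X_1,Y'_0|X_0,Y_0]$. This rate also equals $\mathrm H[Z_0|Z_{>0}]$. Substituting in Eq. (2) gives

$$\delta=\mathbb E\ln\frac{\Pr(Z_0|Z_{>0})}{P'(Y'_0|Y'_{>0})\,R(X_0,Y_0|X_1,Y'_0)} .\tag{S3}$$

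The denominator describes a ratchet with rule $R$ that runs backward along the output. Let $\mathsf Q_{i,j}$ be the law of $Z_{\ge i}$ that keeps the true law of $Z_{\ge j}$ and generates $Z_{j-1},\dots,Z_i$ in this way. The chain rule gives

$$D(\Pr\,\|\,\mathsf Q_{i,j})=(j-i)\,\delta .\tag{S4}$$

**Lemma 1.** *Let $S_n=(X_0,X_n,G_n)$ and $S'_n=(X_0,X_n,G'_n)$.*

*(i) Under $\Pr$, $Z_{0:n}$ is independent of $(Z_{<0},Z_{\ge n})$ given $S_n$.*

*(ii) Under $\mathsf Q_{-m,n}$, $Z_{0:n}$ is independent of $(Z_{-m:0},Z_{\ge n})$ given $S'_n$.*

*Proof.* Given $Z_{<0}$, a path $z$ with input $u$, followed by a path $\tilde z$ with input $c$, has probability

$$\big[P(u)M(z)\big]\cdot\frac{P(uc|Y_{<0})}{P(u)}\,M(\tilde z).$$

By Eq. (3) and martingale convergence, the ratio depends on $u$ only through its class. The conditions for the paths to join involve only the end states of $z$. So, for fixed $S_n$, the weight is a function of $z$ times a function of everything else. This proves (i). The same factorization, read backward with $P'$ and $R$, proves (ii). ∎

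## S2. Synchronization from an Uncorrelated Start

Call a pair $(w,x)$ *locked* if $w$ is allowed and $\pi_x>0$ for almost every past that ends in $w$. Extending $w$ to the left, to another allowed word, keeps the pair locked.

**Lemma 2.** *The steady-state probability that $(Y_{-m:0},X_0)$ is locked tends to $1$ as $m\to\infty$.*

*Proof.* Write the state update as $X_{t+1}=\psi_t(X_t,Y_t)$, with IID random maps $\psi_t$ independent of the input and the initial state. The process $\xi_t=(Y_t,\psi_t)$ is ergodic, being the product of an ergodic process and an IID one. Each allowed word $\omega$ of $\xi$ induces a map $\varphi_\omega:\mathcal X\to\mathcal X$. Call $\omega$ *minimal* if its image is as small as possible among allowed words. Let $\varphi_j$ be the map induced by $\xi_{-j:0}$.

Fix a minimal $\omega$, with input word $w$ and image $\mathcal I$. Let $\Omega$ be the event that $\xi_{<0}$ ends in $\omega$. Suppose that occurrences of $\omega$ end at times $t_1<t_2$. Then $\xi_{t_1:t_2}$ maps $\mathcal I$ into $\mathcal I$, and by minimality it permutes $\mathcal I$.

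These permutations define a skew product on $\Omega\times\mathrm{Sym}(\mathcal I)$ over the backward first-return map to $\Omega$. The skew product preserves the product of the probability on $\Omega$ with counting measure. By Birkhoff's theorem, almost every point of $\Omega\times\{\mathrm{id}\}$ returns to that set with positive frequency. Return times to $\Omega$ have finite mean. Hence, almost surely on $\Omega$,

$$\{\,j:\ \varphi_j=\varphi_\omega\,\}\ \text{ has positive lower density.}$$

Given any input past ending in $w$, the event $\Omega$ has positive probability. Apply Fatou's lemma to Eq. (S1) along an almost surely convergent subsequence. It shows that $(w,\varphi_\omega(x))$ is locked whenever $\pi^0_x>0$.

Now let $m_*$ be the least $m$ such that every map in the sequence $\varphi_1,\varphi_2,\dots$ already occurs among $\varphi_1,\dots,\varphi_m$. It is finite because there are finitely many maps. Start the ratchet at time $-j$. If $\xi_{-j:0}$ is minimal and $m_*\le m$, then $\varphi_j$ is induced by a minimal word $\xi_{-i:0}$ with $i\le m$. So $(Y_{-m:0},X_0)$ is locked.

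Any allowed word containing a minimal word is minimal. By ergodicity, $\xi_{-j:0}$ is therefore minimal with probability tending to $1$. Averaging over $j$ shows that the steady-state probability of being locked is at least $\Pr(m_*\le m)$, which tends to $1$. ∎

## S3. Origin of the Bound-Entropy Law

**Lemma 3.** *Let $m\le n$. Suppose a random word $\tilde U$ satisfies $Y_{-m:0}\tilde U\sim Y_{-m:n}$ almost surely. Then $nb_\mu\le\mathrm H[\tilde U]$.*

*Proof.* Cut $Y_{0:Nn}$ into blocks $U_1,\dots,U_N$. For $j\ge2$, draw $\tilde U_j$ from the conditional law of $\tilde U$ given $U_j$ and the $m$ letters before it. Replace $U_N$ by $\tilde U_N$, then $U_{N-1}$ by $\tilde U_{N-1}$, and so on. Each replacement preserves the class of the whole word, since the block to its left is still the original one. Thus $\mathrm H[G_{Nn}]\le\mathrm H[U_1]+(N-1)\mathrm H[\tilde U]$. Divide by $N$ and let $N\to\infty$. ∎

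*Proof of Theorem 1(a).* When $\delta=0$, Eq. (S4) gives $\Pr=\mathsf Q_{-m,n}$ for every $m$. So Lemma 1(ii) holds under $\Pr$, with the whole past.

Let $z,\tilde z$ be paths of positive probability with the same value of $S'_n$, starting state $x$, and inputs $u,v$. They induce the same conditional law outside $[0,n)$. By Eq. (S2), for every word $c$, almost surely,

$$\pi_x(Y_{<0})\,P(uc|Y_{<0})\,\frac{M(z)}{\Pr(z)}=\pi_x(Y_{<0})\,P(vc|Y_{<0})\,\frac{M(\tilde z)}{\Pr(\tilde z)} .$$

If $(w,x)$ is locked, we may cancel $\pi_x$ and integrate over pasts ending in $aw$. This gives $P(awuc)=\lambda P(awvc)$ for all $a,c$, with a single constant $\lambda>0$. Therefore

$$(w,x)\text{ locked and }P(wu)>0\quad\Longrightarrow\quad wu\sim wv .\tag{S5}$$

For each value $s$ of $S'_n$, fix one path of positive probability with that value, and let $v_s$ be its input. Put $\tilde U=v_{S'_n}$ if $(Y_{-m:0},X_0)$ is locked, and $\tilde U=Y_{0:n}$ otherwise. Lemma 3 and Fano's inequality give

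$$nb_\mu\le\mathrm H[G'_n]+2\ln|\mathcal X|+\ln2+\Pr(\text{not locked})\,n\ln k .$$

Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. Lemma 2 gives $b_\mu\le b'_\mu$. The work bounds follow from $W=h'_\mu-h_\mu$ and $b'_\mu\le h'_\mu\le\ln k$. ∎

*Proof of Theorem 1(b).* Part (a) gives $h'_\mu\ge b_\mu=h_\mu$. For the opposite inequality we adapt the "no diamonds" argument of symbolic dynamics [19].

Consider the graph of transitions that $M$ permits. Every input word is allowed, so some allowed word of $\xi$ drives all states into the graph's closed communicating classes. (Treat the states one at a time.) This word eventually occurs, so the steady state lives on those classes.

Let $x$ have positive steady-state probability. By Lemma 2 it belongs to a locked pair $(w,x)$. Since $P(wu)>0$ for all $u$, every path from $x$ has positive probability. By Eq. (S5) and rigidity, the output and final state of such a path determine its input. So paths of length $n$ from $x$ realize at most $|\mathcal X|k^n$ triples (input, output, final state).

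Suppose that two paths in the class of $x$ have the same end states and the same input, but different outputs. Drive the ratchet from $x$ with uniform IID letters. Its state is then an irreducible Markov chain. For any $L$ and large $n$, with probability at least $1/2$, its first $n$ steps contain $L$ disjoint copies of the first path. Each copy can be exchanged for the second path. So at least half of the $k^n$ inputs have at least $2^L$ outputs, and $2^{L-1}\le|\mathcal X|$. This is false for large $L$.

Hence $(X_0,Y_{0:n},X_n)$ determines $Y'_{0:n}$ almost surely, and $h'_\mu\le h_\mu$. ∎

## S4. Reversible Erasers and Engines

*Proof of Theorem 1(c).* The number of classes is submultiplicative in the word length. On a nonrigid tape it is less than $k^\ell$ at some length $\ell$. So $b_\mu<\ln k$, and there are at most $k^n/2$ classes of length $n$ for large $n$.

Give each class $g$ of length $n$ a distribution $\kappa_g$ on words of length $n$, with disjoint supports for different classes. The ratchet has a clock modulo $n$ and a register of $n$ letters. At each step it swaps the tape cell with the next register cell. After the last swap the register holds an input block $U$, of class $G$. In that same step the ratchet replaces $U$ by a word $U'$ drawn from $\kappa_G$. This word is written out during the next $n$ steps.

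By Eq. (3), $U$ is independent of the rest of the input given $G$. The same holds for $U'$, and each of $U,U'$ determines $G$. The two block processes therefore have entropy rates equal to that of the class process plus $\mathrm H[U|G]$ and $\mathrm H[U'|G]$, respectively. Thus

$$n(h'_\mu-h_\mu)=\mathrm H[U'|G]-\mathrm H[U|G]=\mathrm H[U']-\mathrm H[U].\tag{S6}$$

The swaps contribute nothing to Eq. (1). At the replacement, the tape cell holds a letter $V$ of the previous output block, which is independent of $(U,U')$ given $G$. So

$$nW=\mathrm H[U',V]-\mathrm H[U,V]=\mathrm H[U'|G]-\mathrm H[U|G].$$

The ratchet is therefore reversible for every choice of the $\kappa_g$. Also, $h'_\mu=\mathrm H[U']/n+o(1)$ uniformly in that choice.

Take an ergodic target with entropy rate $h_*$, and a small $\zeta>0$ with $b_\mu+3\zeta<h_*<\ln k-\zeta$. For large $n$, the Shannon–McMillan and ergodic theorems give a set $\mathcal T$ of words of length $n$ with $|n^{-1}\ln|\mathcal T|-h_*|\le\zeta$. Its words can be chosen so that all subwords of length at most $1/\zeta$ have frequencies within $\zeta$ of their target probabilities.

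Assign $\lfloor\Pr(g)|\mathcal T|\rfloor$ words of $\mathcal T$ to class $g$. If that number is zero, assign it one word outside $\mathcal T$. There is room for this because $|\mathcal T|\le k^n/2$. Let $\kappa_g$ be uniform on the assigned words.

We claim that $\Pr(U'\in\mathcal T)\to1$. Choose $\ell$ with $\mathrm H[G_\ell]\le\ell(b_\mu+\zeta)$. Apply the ergodic theorem to the surprisal of the class of $Y_{t:t+\ell}$. With probability tending to $1$, one of the $\ell$ ways of cutting $U$ into $\ell$-blocks and two short ends has total class surprisal at most $n(b_\mu+2\zeta)$. On that event $G$ lies in a fixed set of at most $\ell k^{2\ell}e^{n(b_\mu+2\zeta)}=o(|\mathcal T|)$ classes. Those among them with $\Pr(g)<1/|\mathcal T|$ have total probability $o(1)$. This proves the claim.

Each word of $\mathcal T$ has probability at most $2/|\mathcal T|$. So $\mathrm H[U']/n$ is within $\zeta+o(1)$ of $h_*$. The output's probabilities for words of length at most $1/\zeta$ are within $\zeta+o(1)$ of the target's. This proves the approximation statement.

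Finally, given $r\in(b_\mu,\ln k)$, use an IID target with $r<h_*<\ln k$. Deform each $\kappa_g$ continuously into a point mass on one of its own words. Then $\mathrm H[U']$ moves continuously to $\mathrm H[G_n]$. For small $\zeta$ and large $n$, $h'_\mu$ passes through $r$. ∎

## S5. Rigidity of Hidden Markov Tapes

From here on, $K$ denotes constants that depend only on the model and may change from line to line. Let $\alpha>0$ be the smallest entry of a positive HMM. Every updated belief has entries at least $\alpha$.

A positive matrix contracts Hilbert's projective metric by a factor $\rho<1$ [20]. For two states this metric is the distance in log-odds. Two beliefs updated by the same $m$ letters therefore end within $K\rho^m$ of each other, and

$$\mathrm H[Y_0|Y_{-m:0}]-h_\mu\le K\rho^m .\tag{S7}$$

*Proof of Theorem 2.* In a separated model, contraction puts $\eta_0$ in $J$, and so its mean $\nu$ lies in $J$ too. If $u\sim v$, the next-letter distributions after $u$ and $v$ agree. Hence so do the beliefs obtained from $\nu$ by reading them. The sets $f_y(J)$ are disjoint, so the last letters agree. The maps are injective, so induction gives $u=v$. Separated models are thus rigid.

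They exist for every $k$. Start from $A_y(i,j)=e_i(y)r_y(j)$, with distinct positive distributions $r_y$ and positive distributions $e_1\ne e_2$. Each $f_y$ is constant, with value $r_y$. Every nearby model with invertible matrices is separated. Splitting a state into identical copies gives a rigid positive model with any $d\ge2$ states.

The positive $d$-state models form a relatively open convex set of full measure. For distinct words $u,v$ of equal length and a letter $y$, the quantity $P(uy)P(v)-P(vy)P(u)$ is a rational function of the parameters. For some $y$ it is nonzero at the model just constructed, so it vanishes only on a null set. There are countably many pairs $u,v$, so almost every model is rigid. The last assertion is Theorem 1(b). ∎

## S6. Nearly Reversible Ratchets

Fix a positive $d$-state HMM. Let $\mathcal B$ be the closure of the set of beliefs $\nu A_a/P(a)$. It contains $\eta_0$ and is preserved by updates. For a column vector $g$, put $\|g\|=\max_{\beta\in\mathcal B}|\beta g|$. Then $\|A_wg\|\le\|g\|$ for every word $w$.

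The next estimate replaces Lemma 2. It reveals the past in blocks, as is done for two-state models in Ref. [15].

**Lemma 4.** *There is a $\theta<1$ such that, for all $g$ and $n$,*

$$\Pr\Big(|\eta_0g|<\tfrac12\|A_{Y_{-n:0}}\,g\|\Big)\le\theta^n .$$

*Proof.* Expanding in a basis chosen from $\mathcal B$ gives $|(\beta-\beta')g|\le K\|\beta-\beta'\|_1\|g\|$ on $\mathcal B$. So there is an $L$, independent of $g$, such that any two beliefs in $\mathcal B$ updated by the same $L$ letters give values of $\beta g$ within $\|g\|/4$.

Some word's belief has $|\beta g|\ge\frac34\|g\|$. We may take this word to have at least $L$ letters, since a word's belief is an average of those of its left extensions. Call its last $L$ letters a *witness* for $g$. Every belief in $\mathcal B$, once updated by a witness, has $|\beta g|\ge\frac12\|g\|$.

Let $w_j=Y_{-jL:0}$. Since $\nu A_y\ge\alpha\nu$ entrywise, the $L$ letters before $w_j$ form a witness for $A_{w_j}g$ with conditional probability at least $\alpha^L$. If they do and $jL\le n$, then

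$$|\eta_0g|\ \ge\ |\eta_{-jL}A_{w_j}g|\ \ge\ \tfrac12\|A_{w_j}g\|\ \ge\ \tfrac12\|A_{Y_{-n:0}}g\| .$$

There are more than $n/L$ such trials, so $\theta=(1-\alpha^L)^{1/L}$ works. ∎

We next show that any variable that nearly shields a block from its context must carry nearly all of the block's bound entropy.

**Lemma 5.** *There are constants $K$ and $\epsilon_n>0$, depending only on the model, with the following property. Let $U=Y_{0:n}$ and $C=Y_{n:n+d}$, and let $S$ be a finite-valued variable with a component $X$. Suppose their joint law with the past is*

$$\mathsf F(d\overleftarrow y,u,c,s)=P(d\overleftarrow y)\,\pi_x(\overleftarrow y)\,P(uc|\overleftarrow y)\,\kappa(s|x,u)\tag{S8}$$

*for stochastic kernels $\pi,\kappa$. Suppose also that $\|\mathsf F-\mathsf Q\|_1\le\epsilon_n$ for a law $\mathsf Q$ under which $U$ is independent of $(Y_{<0},C)$ given $S$. Then*

$$nb_\mu\le\mathrm H[S]+K(1+\mathrm H[X]),$$

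*with $\mathrm H[X]$ computed under $\mathsf F$ and $\mathrm H[S]$ under either law. For a rational model one can take $\epsilon_n=e^{-Kn}$.*

*Proof.* Write $\epsilon=\epsilon_n\le1/n$, to be fixed below. Let $v_s$ maximize $\mathsf Q(u|s)$, and put $r_{s,u}=\mathsf Q(u|s)/\mathsf Q(v_s|s)\le1$. (Take $\mathsf Q(\cdot|s)$ uniform if $\mathsf Q(s)=0$.) Conditional independence says that $\mathsf Q(d\overleftarrow y,u,c,s)=r_{s,u}\mathsf Q(d\overleftarrow y,v_s,c,s)$. Hence

$$\sum_{s,u,c}\int\big|\mathsf F(d\overleftarrow y,u,c,s)-r_{s,u}\mathsf F(d\overleftarrow y,v_s,c,s)\big|\le2k^n\epsilon .$$

When $\kappa(s|x,u)>0$, set $\lambda=r_{s,u}\kappa(s|x,v_s)/\kappa(s|x,u)$ and $B_{s,u}=A_u-\lambda A_{v_s}$. The integrand is then $P(d\overleftarrow y)\,\pi_x\,\kappa(s|x,u)\,|\eta_0B_{s,u}A_c\mathbf 1|$. Since $P(u|\overleftarrow y)\le1$, we obtain

$$\mathbb E_{\mathsf F}\sum_{|c|=d}|\eta_0B_{S,U}A_c\mathbf 1|\le2k^n\epsilon .\tag{S9}$$

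Now exclude three events under $\mathsf F$.

1. The sum in Eq. (S9) exceeds $2nk^n\epsilon$. This has probability at most $1/n$.

2. The realized $x$ has $\mathsf F(x)<\theta^{n/2}$. By Markov's inequality, this has probability at most $K\,\mathrm H[X]/n$.

3. Event 2 fails, and the event of Lemma 4 occurs for $g=B_{S,U}A_c\mathbf 1$ and some $c$ of length $d$. The entries of $\eta_0$ lie in $[\alpha,1]$, so $P(u|\overleftarrow y)$ varies with the past by a factor of at most $1/\alpha$. Given $(s,u)$, the past therefore has density at most $1/(\alpha\mathsf F(x))$ with respect to $P$. By Lemma 4, this event has probability at most $k^d\theta^{n/2}/\alpha$.

Their total probability is at most $K(1+\mathrm H[X])/n$.

Outside them, write $w=Y_{-n:0}$, $u=U$, and $v=v_S$. Then $\sum_c\|A_wB_{S,U}A_c\mathbf 1\|\le4nk^n\epsilon$. So

$$|P(awuc)-\lambda P(awvc)|\le4nk^n\epsilon$$

for every $a$ and every $c$ of length $d$. Summing over $c$ gives the same bound with $a$ and $c$ empty. Eliminating $\lambda$ between the two yields

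$$|P(awuc)P(wv)-P(awvc)P(wu)|\le8nk^n\epsilon .\tag{S10}$$

For fixed $n$ and $|a|=|c|=d$, the left side takes finitely many values. Choose $\epsilon_n$ so small that Eq. (S10) forces it to vanish. In a rational model it is an integer multiple of $q^{-(4n+2d+2)}$, where $q$ is a common denominator for $\nu$ and the $A_y$. So $\epsilon_n=e^{-Kn}$ suffices there.

The span of the vectors $\nu A_a$ with $|a|\le j$ stops growing by $j=d$. By stationarity, those with $|a|<d$ are sums of those with $|a|=d$. The same holds for the vectors $A_c\mathbf 1$. The expression in Eq. (S10) is bilinear in these vectors, so it vanishes for all $a,c$. That is, $wu\sim wv$.

Apply Lemma 3 with $\tilde U=v_S$ outside the three events and $\tilde U=U$ on them. Fano's inequality gives

$$nb_\mu\le\mathrm H_{\mathsf F}[v_S]+K(1+\mathrm H[X]).$$

The word $v_S$ takes at most $k^n$ values, so its entropies under $\mathsf F$ and $\mathsf Q$ differ by at most $\ln2+\epsilon n\ln k\le K$. Under either law, $\mathrm H[v_S]\le\mathrm H[S]$. ∎

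*Proof of Theorem 3.* For (a), let $\mathsf F$ be the true law, with $X=X_0$ and $S=S'_n$. It has the form (S8) by Eq. (S2).

To define $\mathsf Q$, take the marginal of $\mathsf Q_{-m,n}$ on $(Y_{-m:0},U,C,S)$. Then draw $Y_{<-m}$ from its true conditional law given $(Y_{-m:0},X_0)$. By Lemma 1(ii), $\mathsf Q$ has the required independence. Equations (S4) and (S7) give

$$D(\mathsf F\|\mathsf Q)\le(n+m)\delta+\mathrm I[Y_{<-m};U,C\,|\,Y_{-m:0},X_0]\le(n+m)\delta+(n+d)K\rho^m .$$

Choose $m\ge d$ so that the last term is at most $\epsilon_n^2/4$, and put $\delta_n=\epsilon_n^2/(4(n+m))$. By Pinsker's inequality Lemma 5 applies. Since $\mathrm H[S]\le\mathrm H[G'_n]+2\mathrm H[X]$, the first inequality in Eq. (6) follows. The second follows from

$$\begin{aligned}\mathrm H[G'_n]-nh'_\mu&\le\mathrm I[Y'_{0:n};Y'_{<0}]\le\mathrm I[X_0,Y_{0:n};Y'_{<0}]\\&\le\mathrm H[X]+\mathrm I[Y_{0:n};Y_{<0}]\le\mathrm H[X]+\ln d .\end{aligned}$$

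For (b), read the output from right to left. This leaves its bound entropy unchanged. The reversed process has the positive HMM with entries $\nu_jA_y(j,i)/\nu_i$, which is rational if the original is.

The two laws now exchange roles. Take $\mathsf F=\mathsf Q_{-d,n}$, with $Y'_{\ge n}$ as the past, $Y'_{0:n}$ as $U$, $Y'_{-d:0}$ as $C$, $X=X_n$, and $S=S_n$. Any forbidden input words are put in one extra class. This law has the form (S8) by construction. By Lemma 1(i), the true law has the required independence. Their divergence is at most $(n+d)\delta$, so Lemma 5 gives $nb'_\mu\le\mathrm H[G_n]+K(1+\mathrm H[X])$ when $\delta\le\delta_n$.

For (c), $\epsilon_n=e^{-Kn}$ allows $m=O(n)$. Then $\delta_n\ge e^{-Kn}$ after enlarging $K$. ∎

*Proof of Eq. (8).* For $r>b_\mu$, use Theorem 1(c), or the identity ratchet if the input is rigid. For $r<b_\mu$, the lower bound is Eq. (6) with $n=\lfloor\ln(1/\delta)/K\rfloor$. For the upper bound, store the last $m$ inputs and write a constant letter. This ratchet has $h'_\mu=0$, memory at most $m\ln k$, and dissipation $\mathrm H[Y_0|Y_{-m:0}]-h_\mu\le K\rho^m$. ∎

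## S7. Exact Memory Cost of Erasure

*Proof of Theorem 4.* On $J$, distances in probability and in log-odds agree up to constant factors. We take derivatives in log-odds, which does not change $\gamma$. The *cylinder* of a word is the image of $J$ under its successive updates. Put $\Lambda_n=\prod_{j=1}^n|f'_{Y_{-j}}(\eta_{-j})|$. This decreases with $n$, and $n^{-1}\ln\Lambda_n\to-\gamma$ by the ergodic theorem.

The maps contract, and $\ln|f'_y|$ is Lipschitz on $J$. So the composition of the last $j$ updates has derivative within a constant factor of $\Lambda_j$ throughout $J$. Two facts follow.

- The cylinder of $Y_{-n:0}$ has length at most $K\Lambda_n$.
- Every other cylinder of that order is at distance at least $\Lambda_n/K$ from $\eta_0$. Indeed, the most recent letter at which the two words differ opens a gap of fixed size, and the $j<n$ later updates shrink it by a factor of order $\Lambda_j\ge\Lambda_n$.

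*Lower bound.* Take any ratchet with dissipation at most $\delta$, and put $V=(Y'_{-m:0},X_0)$. Under $\mathsf Q_{-m,0}$, the word $Y_{-m:0}$ is independent of $Y_0$ given $V$. Conditional mutual information is the least divergence from a law with this property. So Eqs. (S4) and (S7) give

$$\mathrm I[Y_{<0};Y_0|V]\le m\delta+K\rho^m .$$

Take $m=\lceil\ln\delta/\ln\rho\rceil$. The next-letter distribution is an injective affine function of $\eta_0$. By Pinsker's inequality, $\hat\eta=\mathbb E[\eta_0|V]$ has mean-square error at most $K\delta\ln(1/\delta)$.

Fix $\zeta>0$ and let $n=\lfloor(1-\zeta)\ln(1/\delta)/2\gamma\rfloor$. Then $\Lambda_n=\delta^{(1-\zeta)/2+o(1)}$ in probability, which is much larger than the root-mean-square error. The cylinder nearest to $\hat\eta$ is therefore that of $Y_{-n:0}$ with probability $1-o(1)$, uniformly over ratchets. Fano's inequality gives

$$\mathrm H[Y_{-n:0}|Y'_{-m:0}]\le\mathrm H[X]+o(n).$$

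Cutting the input into $N$ blocks also gives

$$\mathrm H[Y_{0:Nn}]\le\mathrm H[Y'_{-m:Nn}]+N\,\mathrm H[Y_{-n:0}|Y'_{-m:0}].$$

As $N\to\infty$, these yield $n(h_\mu-h'_\mu)\le\mathrm H[X]+o(n)$. Since $h'_\mu\le r$ and $\zeta$ is arbitrary, the lower bound follows.

*Upper bound.* We first erase completely, using the standard rounded filter [15]. The states form a grid of mesh $\epsilon$ in $J$. The update applies $f_y$ and rounds, and the output is a constant letter. In the steady state, $|X_0-\eta_0|\le\epsilon/(1-\rho)$. The dissipation is thus $\delta_{\rm e}=\mathrm H[Y_0|X_0]-h_\mu\le K\epsilon^2$. Choose $\epsilon$ so that $K\epsilon^2=\delta/2$.

Let $n=\lceil(1+\zeta)\ln(1/\epsilon)/\gamma\rceil$. With probability $1-o(1)$, the cylinder of $Y_{-n:0}$ is shorter than $\epsilon$ and leaves $O(1)$ possible states. Otherwise there are $O(1/\epsilon)$. So

$$\mathrm H[X]\le\mathrm H[Y_{-n:0}]+o(n)=nh_\mu+o(n).$$

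This settles $r=0$.

For $r>0$, add a mode bit that switches as a Markov chain independent of the tape and is active with stationary probability $\tau$. When active, the ratchet erases as above. When idle, it copies the input and holds its register at a fixed value.

Let the switching probabilities tend to zero at fixed $\epsilon$. The age of an active period is geometric with diverging mean, so the law of one step tends to the mixture of the two steady states. Hence $W\to-\tau(h_\mu+\delta_{\rm e})$, and the limiting memory is at most $\ln2$ plus $\tau$ times that of the eraser.

The output is determined by the mode sequence and the input on idle stretches. The mode's entropy rate vanishes in the limit, and a stretch of length $\ell$ has entropy at most $\ell h_\mu+\ln2$. So $\limsup h'_\mu\le(1-\tau)h_\mu$, and by Eq. (2) the dissipation has limit superior at most $\tau\delta_{\rm e}<\delta$. Any $\tau>1-r/h_\mu$ therefore gives an admissible ratchet when the switching is slow enough. Letting $\tau$ decrease to $1-r/h_\mu$ and $\zeta$ to $0$ proves Eq. (9). ∎
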